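\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cv}{^{\smile}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\dn}{{\downarrow}}

\begin{document}
\title{Relation algebras up to indiscernibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tarski's axioms for relation algebras are incomplete for binary relations, and no finite set of further axioms repairs this. We show that they become complete when identity is replaced by a reflexive and symmetric indiscernibility relation, and composition by the corresponding composition from the theory of rough concepts. Every relation algebra is isomorphic to an algebra of definable relations of this kind, on a possibly infinite set, with the set-theoretic Boolean operations and converse. Transitive indiscernibility gives exactly the classically representable algebras. Analogous theorems hold for Freyd's allegories with one object and, over arbitrary formal contexts, for Boolean monoids satisfying a law of Peirce.
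\end{abstract}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Rough Set Theory \cite{pawlak} and Formal Concept Analysis \cite{gw} were brought into one framework by Conradie, Frittella, Manoorkar, Nazari, Palmigiano, Tzimoulis and Wijnberg \cite{rough}. Building on \cite{moshier}, they lift sets to formal contexts, binary relations to \emph{$I$-compatible} relations, and composition to \emph{$I$-composition}. Conditions such as transitivity can then be stated on any formal context. This idea was later extended to Sahlqvist modal reduction principles \cite{mrp}, and to reflexive graphs, whose edges represent indiscernibility and take over the role of identity \cite{entropy,shift}.

These works transfer the \emph{language} of the calculus of relations. The present paper determines the \emph{laws} of the resulting calculus. For ordinary relations the corresponding question has a well known negative answer. The axioms going back to Tarski \cite{tarski} define the variety $\mathsf{RA}$ of relation algebras. This variety is strictly larger than the class $\mathsf{RRA}$ of algebras representable by binary relations \cite{lyndon}. The class $\mathsf{RRA}$ is not finitely axiomatizable \cite{monk}, and membership in it is undecidable for finite algebras \cite{hh01}.

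We show that the gap closes once indiscernibility is not required to be transitive. Let $E$ be a \emph{tolerance}, i.e.~a reflexive and symmetric relation, on a set $Z$. Call $R\subseteq Z\times Z$ \emph{definable} if $R=C\circ E=E\circ C$ for some relation $C$. After passing to complements, the $I$-composition of the context $(Z,Z,E^c)$ acts on definable relations by
\[(C\circ E)\diamond(E\circ D)=C\circ E\circ D.\]
A \emph{tolerance algebra} is a Boolean set algebra of definable relations which contains $E$ and is closed under converse and $\diamond$. Our main result (Theorem \ref{thm:main}) is the upper row of the following diagram, in which classes are taken up to isomorphism:
\[
\begin{array}{ccl}
\mathsf{RA} & = & \text{tolerance algebras}\\[2pt]
\cup & & \qquad\cup\\[2pt]
\mathsf{RRA} & = & \text{tolerance algebras with $E$ transitive.}
\end{array}
\]
For a simple algebra, the top element can be taken to be $Z\times Z$. For an integral algebra, $Z$ can be taken to be a free group, with all relations invariant under left translation. Classically, even representable integral algebras need not be representable over a group \cite{mckenzie}. Infinite spaces cannot be avoided in general, but a non-representable algebra already occurs on a space with $2560$ points (Theorem \ref{thm:finite}).

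Three further classes are characterized in the same way. Freyd's allegories with one object are exactly the algebras of definable relations under intersection, converse, $\diamond$ and $E$ (Theorem \ref{thm:allegory}). Modular lattices are exactly the lattices of permuting ``equivalences up to $E$'' (Corollary \ref{cor:modular}). Finally, the Boolean algebras of $I$-compatible relations on arbitrary formal contexts which contain $I$ and are closed under $I$-composition have a finite axiomatization (Theorem \ref{thm:peirce}).

\paragraph{Related work.}
Several weakened representations of relation algebras are known. J\'onsson and Tarski \cite{jt} represent every relation algebra with set-theoretic union, composition and converse, but lose intersection and complement. Maddux \cite{maddux82} keeps the Boolean operations and relativizes composition to a non-transitive top element. This semantics does not validate associativity, and it captures the larger class of weakly associative algebras. To obtain exactly $\mathsf{RA}$ from it, one imposes a four-point extension property on the representation \cite{maddux83}, \cite[Chapter 13]{hh}. The qualitative representations of \cite{hjk} keep the true identity and weaken composition, and they capture a different class. In our representation it is the \emph{unit} that fails to be transitive, and associativity is automatic. Comer's rough relation algebras \cite{comer} consist of pairs of approximations with respect to an equivalence relation, and are different from the algebras studied here.

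Some ingredients of the proofs are classical. Adding witnesses step by step, and reading associativity as the amalgamation of two triangles, go back to Lyndon and Maddux \cite{lyndon,maddux83,hh}. Filling in a product of two trees is familiar from products of modal logics \cite{gs}. The point of our construction is that $\diamond$ only requires consistency of those triangles which have a side in a sparse graph. That graph can be chosen to be a forest.

\paragraph{Structure of the paper.}
Section \ref{sec:prelim} fixes notation and recalls the algebras and the formal contexts we need. Section \ref{sec:tolerance} introduces tolerance algebras and proves that they satisfy Tarski's axioms. Section \ref{sec:main} proves the representation theorem. Section \ref{sec:examples} gives two examples concerning finite spaces. Section \ref{sec:applications} treats allegories, modular lattices and arbitrary formal contexts. Section \ref{sec:conclusions} lists open problems, and the appendix contains one computation.

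\section{Preliminaries}
\label{sec:prelim}

We write $R^c$ and $R^{-1}$ for the complement and the converse of a relation $R$, and $\Delta$ for an identity relation. Composition is read from left to right: $x\,(R\circ T)\,z$ iff $xRy$ and $yTz$ for some $y$.

\subsection{Relation algebras and their atom structures}

A \emph{relation algebra} is a Boolean algebra, with bounds $\bot$ and $\top$, expanded with a monoid operation $ab$ with unit $1$ and a unary operation $a\cv$, such that
\begin{gather*}
(a\vee b)c=ac\vee bc,\qquad (a\cv)\cv=a,\qquad (a\vee b)\cv=a\cv\vee b\cv,\\
(ab)\cv=b\cv a\cv,\qquad a\cv\,\neg(ab)\leq\neg b.
\end{gather*}
It is \emph{simple} if it has exactly two congruences, and \emph{integral} if $1$ is an atom. It is \emph{representable} if it is isomorphic to a Boolean algebra of subsets of an equivalence relation, with the operations $\circ$, $(\cdot)^{-1}$ and $\Delta$.

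\begin{definition}
An \emph{atom structure} consists of a set $\Lambda$, a subset $\Lambda_0\subseteq\Lambda$, an involution $(\cdot)\cv$ of $\Lambda$ fixing each element of $\Lambda_0$, and a map $*:\Lambda\times\Lambda\to\mathcal{P}(\Lambda)$, extended to subsets by taking unions, such that
\begin{itemize}
\item[(A1)] $\gamma\in\alpha*\beta$ iff $\alpha\in\gamma*\beta\cv$ iff $\beta\in\alpha\cv*\gamma$;
\item[(A2)] $(\alpha*\beta)*\gamma=\alpha*(\beta*\gamma)$;
\item[(A3)] $\Lambda_0*\alpha=\{\alpha\}$.
\end{itemize}
Its \emph{complex algebra} $\Lambda^+$ is the Boolean algebra $\mathcal{P}(\Lambda)$ with product $*$, elementwise converse, and unit $\Lambda_0$.
\end{definition}

We use the following standard facts \cite{jt}, \cite[Chapter 3]{hh}.

\begin{theorem}
\label{thm:jt}
Every relation algebra embeds into an atomic one, which can be chosen integral if the given algebra is integral. The atoms of an atomic relation algebra $\A$ form an atom structure $\Lambda$, where $\alpha*\beta$ and $\Lambda_0$ are the sets of atoms below $\alpha\beta$ and below $1$. The map $a\mapsto\{\alpha\in\Lambda\mid\alpha\leq a\}$ embeds $\A$ into $\Lambda^+$ and sends all existing joins to unions.
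\end{theorem}

\begin{lemma}
\label{lem:types}
In any atom structure:
\begin{enumerate}
\item $(\alpha*\beta)\cv=\beta\cv*\alpha\cv$ and $\alpha*\Lambda_0=\{\alpha\}$.
\item For each $\alpha$ there is a unique $s(\alpha)\in\Lambda_0$ with $\alpha\in s(\alpha)*\alpha$. Moreover, $s(e)=e$ for $e\in\Lambda_0$.
\item Put $t(\alpha):=s(\alpha\cv)$. If $\gamma\in\alpha*\beta$, then $s(\gamma)=s(\alpha)$, $s(\beta)=t(\alpha)$ and $t(\gamma)=t(\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By (A1), $\gamma\in\alpha*\beta$ iff $\beta\in\alpha\cv*\gamma$ iff $\alpha\cv\in\beta*\gamma\cv$ iff $\gamma\cv\in\beta\cv*\alpha\cv$. The second identity now follows from (A3).

2. Existence is given by (A3). For $e,f\in\Lambda_0$ we have $e*f\subseteq\{e\}\cap\{f\}$, so $e*f\neq\varnothing$ implies $e=f$. If $\alpha\in e*\alpha$ and $\alpha\in f*\alpha$, then $\alpha\in(e*f)*\alpha$, whence $e=f$. Likewise $e\in s(e)*e$ gives $s(e)=e$.

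3. By (A2), $\gamma\in s(\alpha)*\gamma'$ for some $\gamma'$, and $\gamma'=\gamma$ by (A3). Hence $s(\gamma)=s(\alpha)$. The other two identities follow by applying this one to $\beta\in\alpha\cv*\gamma$ and to $\gamma\cv\in\beta\cv*\alpha\cv$.
\end{proof}

\subsection{Formal contexts and their compatible relations}

A \emph{formal context} is a triple $(A,X,I)$ with $I\subseteq A\times X$. For $R\subseteq A\times X$, the sets $\{x\mid aRx\}$ are the \emph{rows} of $R$, and the sets $\{a\mid aRx\}$ are its \emph{columns}. The Galois-stable sets are the intersections of rows of $I$ and the intersections of columns of $I$. A relation is \emph{$I$-compatible} if its rows and columns are Galois-stable; such relations are called bonds in \cite{gw}. The \emph{$I$-composition} of \cite[Section 3.4]{rough} is given by
\[a\,(R\,;T)\,x\quad\text{iff}\quad \forall y\,\bigl(\forall b\,(bTx\Rightarrow bIy)\Rightarrow aRy\bigr).\]

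The lifting of \cite{rough} sends a relation to its complement, so we work with complements throughout. Put $E:=I^c$, call $R$ \emph{admissible} if $R^c$ is $I$-compatible, and let $R\diamond T:=(R^c\,;T^c)^c$. Explicitly,
\begin{equation}
\label{eq:diamond}
a\,(R\diamond T)\,x\quad\text{iff}\quad\exists y\,\bigl(aRy\ \text{ and }\ \forall b\,(bEy\Rightarrow bTx)\bigr).
\end{equation}
The next lemma restates known properties of $I$-composition in the form we need.

\begin{lemma}
\label{lem:diamond}
\begin{enumerate}
\item $R$ is admissible iff $R=H\circ E=E\circ K$ for some $H\subseteq A\times A$ and $K\subseteq X\times X$.
\item If $R=H\circ E$ and $T=E\circ K$, then $R\diamond T=H\circ T=R\circ K$.
\item The admissible relations are closed under unions and form a monoid under $\diamond$ with unit $E$. On them, $\diamond$ preserves arbitrary unions in each argument.
\end{enumerate}
\end{lemma}
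\begin{proof}
1. The rows of $R^c$ are intersections of rows of $I$ iff the rows of $R$ are unions of rows of $E$, i.e.~iff $R=H\circ E$ for some $H$. Columns are treated likewise.

2. By \eqref{eq:diamond}, $R\diamond T=R\circ K'$, where $K'$ is the largest relation with $E\circ K'\subseteq T$. Since $K\subseteq K'$, we have $E\circ K'=T$. Hence
\[R\circ K'=H\circ E\circ K'=H\circ T=H\circ E\circ K=R\circ K.\]

3. Choose $H_R$ and $K_R$ as in item 1 for each admissible $R$. By item 2, $R\diamond T=H_R\circ H_T\circ E=E\circ K_R\circ K_T$ is admissible, and both bracketings of $R\diamond T\diamond S$ equal $H_R\circ T\circ K_S$. The remaining claims follow from items 1 and 2, since $E=\Delta\circ E=E\circ\Delta$ and $\circ$ preserves unions.
\end{proof}

\section{Tolerance spaces as formal contexts}
\label{sec:tolerance}

In this section we specialize to contexts which come from an indiscernibility relation. In them the converse of a relation has the same type as the relation itself, so Tarski's whole signature can be interpreted.

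\subsection{Definable relations}

A \emph{tolerance space} is a pair $(Z,E)$ with $E$ a reflexive and symmetric relation on $Z$. We identify it with the formal context $(Z,Z,E^c)$. The tolerance spaces with $E$ transitive are Pawlak's approximation spaces.

\begin{definition}
A relation $R\subseteq Z\times Z$ is \emph{definable} if $R=C\circ E=E\circ C$ for some $C\subseteq Z\times Z$. Any such $C$ is a \emph{core} of $R$.
\end{definition}

Every core of $R$ is contained in the lower approximation
\[\underline{R}:=\{(y,z)\mid y'Rz\text{ and }yRz'\text{ whenever }yEy'\text{ and }zEz'\}.\]
Hence $R$ is definable iff $\underline{R}$ is a core of $R$, which is a first-order condition. If $E$ is transitive, then $R$ is definable iff $R=E\circ R\circ E$. This is the usual rough set notion: $R$ is a union of products of equivalence classes.

\begin{lemma}
\label{lem:core}
Let $R$ and $T$ have cores $C$ and $D$. Then $R$ and $T$ are admissible, and $R\diamond T=C\circ T=R\circ D$. The relations $E$, $R\cup T$, $R^{-1}$ and $R\diamond T$ have cores $\Delta$, $C\cup D$, $C^{-1}$ and $C\circ D$, respectively.
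\end{lemma}
\begin{proof}
This is immediate from Lemma \ref{lem:diamond} and the symmetry of $E$.
\end{proof}

\begin{example}
Let $Z=\mathbb{Z}$, with $xEy$ iff $|x-y|\leq1$, and let $R_n:=\{(x,y)\mid y-x\geq n\}$. Then $R_n$ has core $R_{n+1}$. The relation $R_2$ says that $x$ is noticeably smaller than $y$. We have $R_2\diamond R_2=R_5$, whereas $R_2\circ R_2=R_4$. The relation $E\cap R_1$ is not definable, because its rows are singletons.
\end{example}

\subsection{Tolerance algebras}

As the example shows, closure under the Boolean operations has to be required.

\begin{definition}
A \emph{tolerance algebra} on $(Z,E)$ is a set of definable relations which contains $E$, has a largest element $W$, and is closed under binary union, complement relative to $W$, converse and $\diamond$. It is regarded as an algebra with these operations and with unit $E$. It is \emph{square} if $W=Z\times Z$.
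\end{definition}

\begin{proposition}
\label{prop:sound}
Every tolerance algebra is a relation algebra. An algebra is a representable relation algebra iff it is isomorphic to a tolerance algebra on a space with $E$ transitive.
\end{proposition}
\begin{proof}
The monoid and distributive laws hold by Lemma \ref{lem:diamond}, and converse is an involution which preserves unions. Let $R$ and $T$ have cores $C$ and $D$. By Lemma \ref{lem:core},
\[(R\diamond T)^{-1}=(R\circ D)^{-1}=D^{-1}\circ R^{-1}=T^{-1}\diamond R^{-1}.\]
For the last axiom, let $(y,z)$ belong to
\[R^{-1}\diamond(W\setminus(R\diamond T))=C^{-1}\circ(W\setminus(C\circ T)).\]
This relation is in the algebra, so $(y,z)\in W$. There is $x$ with $xCy$ and $(x,z)\notin C\circ T$, so $(y,z)\notin T$, as required.

If $E$ is transitive, every definable relation is its own core, so $\diamond$ is $\circ$. Then $W$ is an equivalence relation, and passing to $Z/E$ gives a representation. For the converse, take $E=\Delta$.
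\end{proof}

\section{Relation algebras as tolerance algebras}
\label{sec:main}

We now prove the converse of the first part of Proposition \ref{prop:sound}. Fix an atom structure $\Lambda$. We colour a free groupoid with elements of $\Lambda$, so that the colours respect multiplication by a single generator on either side. Nothing is required of products of two longer words. The generators will supply the cores.

\subsection{Colourings of free groupoids}

Let $G$ be a set with a labelling $\ell:G\to\Lambda$. A \emph{letter} is an element $c\in G$ or its formal inverse $c^{-1}\neq c$, and we put $\ell(c^{-1}):=\ell(c)\cv$. Each letter $c$ is regarded as an arrow from $s(\ell(c))$ to $t(\ell(c))$, in a graph with vertex set $\Lambda_0$. A path is \emph{reduced} if no letter in it is followed by its inverse. The reduced paths, including an empty path $1_e$ at each $e\in\Lambda_0$, form the free groupoid $\Pi(G)$. Its product is concatenation followed by cancellation.

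\begin{definition}
Let $D\subseteq\Pi(G)$ contain all empty paths and be closed under inverses and contiguous subpaths. A \emph{colouring} of $D$ is a map $\chi:D\to\Lambda$ such that
\begin{itemize}
\item[(C1)] $\chi(1_e)=e$ and $\chi(w^{-1})=\chi(w)\cv$;
\item[(C2)] $\chi(wc)\in\chi(w)*\ell(c)$ whenever $c$ is a letter and the concatenation $wc$ is a reduced path in $D$.
\end{itemize}
\end{definition}

Given (C1), Lemma \ref{lem:types}.1 shows that (C2) for the inverse of a reduced path $cw$ is equivalent to
\begin{equation}
\label{eq:left}
\chi(cw)\in\ell(c)*\chi(w).
\end{equation}
By Lemma \ref{lem:types}, every $w\in D$ ends at the vertex $t(\chi(w))$.

\begin{lemma}
\label{lem:extend}
Every colouring of a set $D\subseteq\Pi(G)$ extends to a colouring of $\Pi(G)$.
\end{lemma}
\begin{proof}
By Zorn's lemma we may assume that $\chi:D\to\Lambda$ is a maximal colouring. Suppose that $D\neq\Pi(G)$, and let $u$ be a shortest reduced path outside $D$. All proper subpaths of $u$ and of $u^{-1}$ are in $D$. Moreover $u\neq u^{-1}$, since otherwise the middle letter of $u$ would be its own inverse, or the two middle letters would cancel.

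If $u$ is a letter, let $\gamma:=\ell(u)$. Otherwise $u=cvd$ with letters $c,d$ and a possibly empty path $v$. By (C2) and (A1), $\chi(v)\in\chi(vd)*\ell(d)\cv$. So by \eqref{eq:left} and (A2),
\[\chi(cv)\in\ell(c)*\bigl(\chi(vd)*\ell(d)\cv\bigr)=\bigl(\ell(c)*\chi(vd)\bigr)*\ell(d)\cv.\]
Choose $\gamma\in\ell(c)*\chi(vd)$ with $\chi(cv)\in\gamma*\ell(d)\cv$. By (A1), $\gamma\in\chi(cv)*\ell(d)$.

In both cases, put $\chi(u):=\gamma$ and $\chi(u^{-1}):=\gamma\cv$. Then $u$ satisfies (C2) and \eqref{eq:left}. We have thus coloured $D\cup\{u,u^{-1}\}$, contradicting maximality.
\end{proof}

\begin{proposition}
\label{prop:saturated}
There are a labelled set $G$ and a colouring $\chi$ of $\Pi(G)$ such that, for every $w\in\Pi(G)$:
\begin{enumerate}
\item $\chi(wc)\in\chi(w)*\ell(c)$ for every letter $c$ such that the groupoid product $wc$ is defined;
\item if $\alpha\in\chi(w)*\beta$, then there is a letter $c$ with $\ell(c)=\beta$ such that $wc$ is defined and $\chi(wc)=\alpha$.
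\end{enumerate}
\end{proposition}
\begin{proof}
Item 1 holds for every colouring. If no cancellation occurs in $wc$, it is (C2). If $w$ is the reduced path $w'c^{-1}$, then $\chi(w)\in\chi(w')*\ell(c)\cv$, and (A1) gives $\chi(w')\in\chi(w)*\ell(c)$.

For item 2 we build sets $G_0\subseteq G_1\subseteq\cdots$, together with colourings of $\Pi(G_n)$ which extend one another. Let $G_0:=\varnothing$, with the colouring determined by (C1).

Suppose that $\Pi(G_n)$ has been coloured. For each triple $(w,\alpha,\beta)$ with $w\in\Pi(G_n)$ and $\alpha\in\chi(w)*\beta$, add a new generator $c$ with label $\beta$. This defines $G_{n+1}$. Since $s(\beta)=t(\chi(w))$ and $c$ is new, $wc$ is a reduced path.

We define $\chi(vc)$ for the final segments $v$ of $w$, in order of decreasing length, so that
\begin{equation}
\label{eq:invariant}
\chi(vc)\in\chi(v)*\beta.
\end{equation}
Start with $\chi(wc):=\alpha$. Suppose that $dv$ is a final segment with first letter $d$, and that $\chi(dvc)$ has been defined. By \eqref{eq:invariant}, \eqref{eq:left} and (A2),
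\[\chi(dvc)\in\bigl(\ell(d)*\chi(v)\bigr)*\beta=\ell(d)*\bigl(\chi(v)*\beta\bigr).\]
So we can choose $\chi(vc)$ satisfying \eqref{eq:invariant} and $\chi(dvc)\in\ell(d)*\chi(vc)$. When $v$ is empty, \eqref{eq:invariant} and (A3) give $\chi(c)=\beta$. Hence every path $vc$ satisfies both (C2) and \eqref{eq:left}. Colour the inverses of these paths according to (C1).

No path receives two colours. Indeed, different triples use different generators, and the paths $vc$ contain the letter $c$ while their inverses do not. The new paths, together with $\Pi(G_n)$, form a set closed under inverses and subpaths, and we have defined a colouring of this set. Extend it to $\Pi(G_{n+1})$ by Lemma \ref{lem:extend}.

Finally, let $G:=\bigcup_nG_n$. Every $w\in\Pi(G)$ lies in some $\Pi(G_n)$, so item 2 holds.
\end{proof}

\subsection{From colourings to tolerance spaces}

Take $G$ and $\chi$ as in Proposition \ref{prop:saturated}. Let $Z:=\Pi(G)$, and let $W$ be the equivalence relation of having the same initial vertex. For $U\subseteq\Lambda$, put
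\begin{align*}
\rho(U)&:=\{(x,y)\in W\mid\chi(x^{-1}y)\in U\},\\
C_U&:=\{(x,xc)\mid x\in Z,\ c\text{ a letter},\ xc\text{ defined},\ \ell(c)\in U\}.
\end{align*}
Let $E:=\rho(\Lambda_0)$. By (C1), $E$ is reflexive and symmetric.

\begin{proposition}
\label{prop:complex}
The map $\rho$ is an isomorphism from $\Lambda^+$ onto a tolerance algebra on $(Z,E)$, and it preserves arbitrary unions. Each $C_U$ is a core of $\rho(U)$.
\end{proposition}
\begin{proof}
Being an inverse image map, $\rho$ preserves unions and sends complements to complements relative to $W$. Every $\beta\in\Lambda$ is the colour of some letter, by Proposition \ref{prop:saturated}.2 with $w=1_{s(\beta)}$ and $\alpha=\beta$. Hence $\rho$ is injective. Moreover, $\rho(U)^{-1}=\rho(U\cv)$ and $C_U^{-1}=C_{U\cv}$. We claim that
\begin{equation}
\label{eq:key}
\rho(U*V)=\rho(U)\circ C_V=C_U\circ\rho(V).
\end{equation}

The inclusion $\rho(U)\circ C_V\subseteq\rho(U*V)$ follows from Proposition \ref{prop:saturated}.1. Conversely, let $\chi(x^{-1}z)\in\alpha*\beta$ with $\alpha\in U$ and $\beta\in V$. By (A1), $\alpha\in\chi(x^{-1}z)*\beta\cv$. So there is a letter $c$ with $\ell(c)=\beta\cv$ and $\chi(x^{-1}zc)=\alpha$. For $y:=zc$ we get $(x,y)\in\rho(U)$ and $(y,z)=(y,yc^{-1})\in C_V$. This proves $\rho(U*V)=\rho(U)\circ C_V$. Applying this identity to $V\cv*U\cv$ and taking converses gives $\rho(U*V)=C_U\circ\rho(V)$.

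Taking $\Lambda_0$ for one of the two arguments in \eqref{eq:key} yields $\rho(U)=C_U\circ E=E\circ C_U$. By Lemma \ref{lem:core} and \eqref{eq:key},
\[\rho(U)\diamond\rho(V)=\rho(U)\circ C_V=\rho(U*V).\qedhere\]
\end{proof}

\begin{theorem}
\label{thm:main}
An algebra $\A$ is a relation algebra iff it is isomorphic to a tolerance algebra on some, possibly infinite, tolerance space. Moreover, for a relation algebra $\A$:
\begin{enumerate}
\item if $\A$ is simple, the tolerance algebra can be chosen square;
\item if $\A$ is integral, it can be chosen square, on a free group, with all its relations invariant under left translations;
\item if $\A$ is atomic, the isomorphism can be chosen to send all existing joins to unions.
\end{enumerate}
\end{theorem}
\begin{proof}
One direction is Proposition \ref{prop:sound}. For the other, embed $\A$ into some $\Lambda^+$ by Theorem \ref{thm:jt}, and compose with $\rho$. This also proves item 3.

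For item 1, let $Z'$ be one class of $W$. All the relations $\rho(U)$ and $C_U$ are contained in $W$, so \eqref{eq:key} remains true when they are restricted to $Z'$. Restriction therefore gives a homomorphism from $\A$ onto a square tolerance algebra on $Z'$. Its image is nontrivial, so it is injective if $\A$ is simple.

For item 2, Theorem \ref{thm:jt} allows us to assume that $\Lambda_0$ is a singleton. Then $Z$ is the free group on $G$ and $W=Z\times Z$. Left translations do not change $x^{-1}y$.
\end{proof}

\begin{corollary}
An equation, or more generally a universal sentence, holds in all tolerance algebras iff it follows from Tarski's axioms.
\end{corollary}

\section{Examples of tolerance algebras}
\label{sec:examples}

The construction above gives an infinite space whenever $\Lambda\neq\varnothing$. We show that infinite spaces are sometimes needed, and that non-representable algebras nevertheless occur on finite spaces.

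\subsection{A finite algebra which needs an infinite space}

\begin{proposition}
\label{prop:point}
The relation algebra with atoms $<$, $=$, $>$ on $\mathbb{Q}$ is not isomorphic to a tolerance algebra on a finite space.
\end{proposition}
\begin{proof}
In an isomorphic tolerance algebra, let $R$ correspond to $<$, and let $C$ be a core of $R$. Then $C\subseteq C\circ E=R$ and $C\circ R=R\diamond R=R$. So all positive powers of $C$ are contained in $R$. As $R\cap E=\varnothing$, the relation $C$ has no cycles. On the other hand, $C\circ W=R\diamond W=W\supseteq\Delta$, so every point has a $C$-successor. Since $Z$ is nonempty, it is infinite.
\end{proof}

\subsection{A non-representable algebra on a finite space}

The abstract algebra below is modelled on the non-representable coset algebra of Andr\'eka and Givant \cite{ag}, which is built from five copies of $\mathbb{Z}_2^3$. What we add is its realization on a finite tolerance space.

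\begin{theorem}
\label{thm:finite}
There is a tolerance space with $2560$ points carrying a square tolerance algebra which is not a representable relation algebra.
\end{theorem}

All vector spaces in this subsection are over the two-element field. Let $J:=\{0,1,2,3,4\}$, and let $M$ have basis $e_0,\dots,e_4$. Write $N_i$, $N_{ij}$ and $N_{ijk}$ for the span of $e_0+\dots+e_4$ together with the basis vectors named in the subscript.

Let $V$ have basis $a_1,a_2,a_3,b_1,b_2,b_3$. Whenever $\{p,q,r\}=\{1,2,3\}$, put
\[d_{qr}:=a_p,\qquad d_{p4}:=d_{4p}:=b_p,\qquad\omega(a_p,a_q):=e_0,\qquad\omega(a_p,b_p):=e_q+e_r.\]
Let $d_{ij}:=0$ for all other $i,j\in J$. Extend $\omega$ to an alternating, hence symmetric, bilinear map $V\times V\to M$ which vanishes on all remaining pairs of basis vectors. Let $c_{ijk}:=e_0$ if $\{i,j,k\}=\{1,2,3\}$, and $c_{ijk}:=0$ otherwise. The next lemma is verified in Appendix \ref{sec:appendix}.

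\begin{lemma}
\label{lem:omega}
For all $v\in V$ and all $i,j,k\in J$, not necessarily distinct,
\[\omega(v,d_{ij}+d_{jk}+d_{ik})\in N_{ijk}\qquad\text{and}\qquad\omega(d_{jk},d_{ik})=c_{ijk}.\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $Z$ consist of the triples $(i,u,g)$ with $i\in J$, $u\in V$ and $g\in M/N_i$. There are $5\cdot64\cdot8=2560$ of them. For $x=(i,u,g)$ and $y=(j,v,h)$, put
\[\lambda(x,y):=g+h+\omega(u,v)+\omega(u+v,d_{ij})\ \in\ M/N_{ij}.\]
For $m\in M/N_{ij}$, let $R_{ij}^m$ be the set of such pairs with $\lambda(x,y)=m$. Let $C_{ij}^m$ be the subset of $R_{ij}^m$ on which $v=u+d_{ij}$. The relations $R_{ij}^m$ are nonempty and partition $Z\times Z$. The converses of $R_{ij}^m$ and $C_{ij}^m$ are $R_{ji}^m$ and $C_{ji}^m$. The relation $E:=\bigcup_iR_{ii}^0$ is reflexive and symmetric.

Let $x,y$ be as above and let $z=(k,v+d_{jk},f)$. Expanding and using Lemma \ref{lem:omega}, we obtain modulo $N_{ijk}$
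\begin{equation}
\label{eq:triangle}
\lambda(x,y)+\lambda(y,z)+\lambda(x,z)\equiv\omega(u+v,d_{ij}+d_{jk}+d_{ik})+\omega(d_{jk},d_{ik})\equiv c_{ijk}.
\end{equation}
We claim that
\begin{equation}
\label{eq:table}
R_{ij}^m\circ C_{jk}^n=\bigcup\{R_{ik}^o\mid m+n+o\equiv c_{ijk}\bmod N_{ijk}\}.
\end{equation}
The inclusion from left to right is \eqref{eq:triangle}. Conversely, let $(x,z)$ belong to the right-hand side, with $z=(k,w,f)$. Put $y_0:=(j,w+d_{jk},0)$. By \eqref{eq:triangle}, the cosets $\lambda(x,y_0)+m$ and $\lambda(y_0,z)+n$ agree modulo $N_{ijk}=N_{ij}+N_{jk}$. So they have a common element $h\in M$. Then $y:=(j,w+d_{jk},h+N_j)$ satisfies $(x,y)\in R_{ij}^m$ and $(y,z)\in C_{jk}^n$. This proves the claim.

With $i=j$ and $m=0$, \eqref{eq:table} gives $E\circ C_{jk}^n=R_{jk}^n$. Taking converses, we also get $C_{jk}^n\circ E=R_{jk}^n$. So $C_{jk}^n$ is a core of $R_{jk}^n$, and \eqref{eq:table} computes $R_{ij}^m\diamond R_{jk}^n$. Products whose middle indices differ are empty. The unions of the relations $R_{ij}^m$ therefore form a square tolerance algebra.

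Suppose that this algebra is representable. By \eqref{eq:table} it satisfies
\[\top\diamond R_{ii}^0\diamond\top=\top\qquad\text{and}\qquad R_{ii}^0\diamond\top\diamond R_{jj}^0=\bigcup\nolimits_mR_{ij}^m.\]
By the first identity, one class of the top relation of the representation contains points $z_0,\dots,z_4$ with $(z_i,z_i)$ in the image of $R_{ii}^0$. By the second, each $(z_i,z_j)$ lies in the image of some $R_{ij}^m$. Choose a representative $m_{ij}\in M$ of this coset $m$. By \eqref{eq:table}, for $i<j<k$,
\[m_{ij}+m_{jk}+m_{ik}\equiv c_{ijk}\pmod{N_{ijk}}.\]

Let $\varphi_{ijk}$ be the linear functional on $M$ which adds the two coordinates outside $\{i,j,k\}$. It vanishes on $N_{ijk}$. Apply it to this congruence, and sum over all ten triples. Each $m_{ij}$ contributes $0$, since each of its three coordinates outside $\{i,j\}$ is counted twice. The right-hand sides sum to $\varphi_{123}(e_0)=1$, a contradiction.
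\end{proof}

\section{Applications}
\label{sec:applications}

In this section we apply the same method to three other settings in which the natural axioms are incomplete for ordinary relations.

\subsection{Allegories}

By an \emph{allegory} we mean an allegory with one object \cite{fs}. This is a meet-semilattice with an order-preserving monoid operation and an involution $(\cdot)\cv$ which preserves meets and reverses products, subject to the \emph{modular law}
\[ab\wedge c\leq(a\wedge cb\cv)b.\]
Taking converses gives $ab\wedge c\leq a(b\wedge a\cv c)$ as well. The allegories representable by binary relations are not finitely axiomatizable \cite{hm}.

The next lemma follows Maddux's construction of relation algebras from modular lattices \cite{maddux81}.

\begin{lemma}
\label{lem:allegory}
Let $\Lambda$ be the underlying set of an allegory, let $\Lambda_0:=\{e\mid e\leq1\}$, and define
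\[\gamma\in\alpha*\beta\quad\text{iff}\quad\gamma\leq\alpha\beta,\quad\alpha\leq\gamma\beta\cv\quad\text{and}\quad\beta\leq\alpha\cv\gamma.\]
Then $\Lambda$ is an atom structure, and $a\mapsto\dn a:=\{\alpha\mid\alpha\leq a\}$ embeds the allegory into $\Lambda^+$.
\end{lemma}
\begin{proof}
If $e\leq1$, then $e=1e\wedge1\leq(1\wedge e\cv)e\leq e\cv$, so $e=e\cv$. The three conditions in (A1) consist of the same inequalities, up to converse. Next we show that
\begin{equation}
\label{eq:split}
\gamma\leq ab\quad\text{implies}\quad\gamma\in(a\wedge\gamma b\cv)*(b\wedge a\cv\gamma).
\end{equation}
Call the two factors $\alpha$ and $\beta$. The modular laws give $\gamma\leq\alpha b$, and then $\gamma\leq\alpha(b\wedge\alpha\cv\gamma)\leq\alpha\beta$. From $\alpha\leq\gamma b\cv$ we get $\alpha\leq\gamma(b\cv\wedge\gamma\cv\alpha)\leq\gamma\beta\cv$. From $\beta\leq a\cv\gamma$ we get $\beta\leq(a\cv\wedge\beta\gamma\cv)\gamma\leq\alpha\cv\gamma$. This proves \eqref{eq:split}.

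For (A3), if $e\leq1$ and $\gamma\in e*\alpha$, then $\gamma\leq\alpha\leq\gamma$. Conversely, \eqref{eq:split} applied to $\alpha\leq1\alpha$ gives $\alpha\in\Lambda_0*\alpha$.

For (A2), let $\varepsilon\in\alpha*\beta$ and $\delta\in\varepsilon*\gamma$. Combining the defining inequalities gives
\[\delta\leq\alpha(\beta\gamma),\qquad\alpha\leq\delta(\beta\gamma)\cv,\qquad\beta\leq(\alpha\cv\delta)\gamma\cv,\qquad\gamma\leq\beta\cv(\alpha\cv\delta).\]
Put $\zeta:=\beta\gamma\wedge\alpha\cv\delta$. The first two inequalities and \eqref{eq:split} give $\delta\in\alpha*\zeta$. The last two and the modular laws give $\beta\leq\zeta\gamma\cv$ and $\gamma\leq\beta\cv\zeta$, so $\zeta\in\beta*\gamma$. Thus $(\alpha*\beta)*\gamma\subseteq\alpha*(\beta*\gamma)$. The opposite inclusion follows by taking converses.

The map $a\mapsto\dn a$ is injective and preserves meets, converse and the unit. It preserves products by \eqref{eq:split}.
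\end{proof}

\begin{theorem}
\label{thm:allegory}
An algebra is an allegory iff it is isomorphic to an algebra of definable relations on a tolerance space $(Z,E)$, with the operations $\cap$, $\diamond$, $(\cdot)^{-1}$ and the unit $E$.
\end{theorem}
\begin{proof}
Every allegory has this form, by Lemma \ref{lem:allegory} and Proposition \ref{prop:complex}. For the converse, only the modular law remains to be checked. Let $R,S,T$ belong to such an algebra, and let $D$ be a core of $T$. The relation $R\cap(S\diamond T^{-1})$ is in the algebra, so it is definable. By Lemma \ref{lem:core} and the modular law for ordinary relations,
\[(R\diamond T)\cap S=(R\circ D)\cap S\subseteq\bigl(R\cap(S\circ D^{-1})\bigr)\circ D=\bigl(R\cap(S\diamond T^{-1})\bigr)\diamond T.\qedhere\]
\end{proof}

\subsection{Lattices of conceptual approximation spaces}

An \emph{$E$-equivalence} on a tolerance space is a definable relation $R$ with $E\subseteq R=R^{-1}$ and $R\diamond R\subseteq R$. For such an $R$, the relation $R^c$ is $I$-compatible and satisfies $R^c\subseteq I$ and $R^c\subseteq R^c\,;R^c$. So $R^c$ and its converse make $(Z,Z,E^c)$ a reflexive, symmetric and transitive conceptual approximation space in the sense of \cite[Section 4]{rough}.

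J\'onsson \cite{jonsson} showed that some modular lattices are not lattices of permuting equivalence relations. For $E$-equivalences, modularity is the only constraint.

\begin{corollary}
\label{cor:modular}
A lattice is modular iff it is isomorphic to a lattice of $E$-equivalences on a tolerance space, with meet $\cap$ and join $\diamond$.
\end{corollary}
\begin{proof}
Given a modular lattice, adjoin a least element if there is none. Take the join as product, the least element as unit, and the identity map as converse. The result is an allegory, since modularity gives
\[(a\vee b)\wedge c\leq(a\vee b)\wedge(c\vee b)=(a\wedge(c\vee b))\vee b.\]
Theorem \ref{thm:allegory} represents its elements by $E$-equivalences.

Conversely, a lattice of the stated kind, together with $E$, is an allegory by Theorem \ref{thm:allegory}. For $b\leq c$, its modular law reads $(a\vee b)\wedge c\leq(a\wedge c)\vee b$.
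\end{proof}

\subsection{Boolean monoids on arbitrary formal contexts}

We now drop converse and definability, and use only the notions of \cite{rough}.

\begin{definition}
A \emph{context algebra} on $(A,X,I)$ is a Boolean subalgebra of $\mathcal{P}(A\times X)$ which consists of $I$-compatible relations, contains $I$, and is closed under $I$-composition. Equivalently, it consists of admissible relations, contains $E$, and is closed under $\diamond$. We regard it as an algebra with product $\diamond$ and unit $E$.
\end{definition}

A \emph{Boolean monoid} is a Boolean algebra with a monoid operation which preserves finite joins, including $\bot$, in each argument. Peirce \cite{peirce} noted that relations satisfy $a(b\dagger c)\leq(ab)\dagger c$, where $b\dagger c:=\neg((\neg b)(\neg c))$. In a context algebra, $\dagger$ is the $I$-composition. We use Peirce's law in the equivalent form
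\begin{equation}
\label{eq:peirce}
\bigl(a\,\neg(dc)\bigr)\wedge\bigl(\neg(a\,\neg d)\,c\bigr)=\bot.
\end{equation}
Representability of finite Boolean monoids by ordinary relations is undecidable \cite{hj}. Over formal contexts it is governed by finitely many axioms.

\begin{theorem}
\label{thm:peirce}
An algebra embeds into a product of context algebras iff it is a Boolean monoid satisfying \eqref{eq:peirce}. It is isomorphic to a context algebra iff, in addition, $\top a\top=\top$ for every $a\neq\bot$.
\end{theorem}
\begin{proof}
\emph{Necessity.} Context algebras are Boolean monoids by Lemma \ref{lem:diamond}. Let $R=H\circ E$, $T=E\circ K$ and $S$ belong to one of them. Suppose that $(g,m)$ lies in both $R\diamond(S\diamond T)^c$ and $(R\diamond S^c)^c\diamond T$. Then there are $g'$ and $m'$ with
\[gHg',\qquad(g',m)\notin S\circ K,\qquad m'Km,\qquad(g,m')\notin H\circ S^c.\]
So $(g',m')$ is neither in $S$ nor in $S^c$, which is absurd. This proves \eqref{eq:peirce}.

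Since $A\times X$ is admissible, it equals both $(A\times A)\circ E$ and $E\circ(X\times X)$. Hence, for $R\neq\varnothing$,
\[\top\diamond R\diamond\top=(A\times A)\circ R\circ(X\times X)=\top.\]

\emph{Grids.} Let $\A$ be a Boolean monoid satisfying \eqref{eq:peirce}. A \emph{grid} consists of two rooted trees $A$ and $X$, a label $\ell(n)\in\A$ for each node $n$ other than the roots, and an ultrafilter $\chi(g,m)$ of $\A$ for each $(g,m)\in A\times X$. Writing $n^-$ for the parent of $n$, we require
\[\ell(g)\,\chi(g,m)\subseteq\chi(g^-,m)\qquad\text{and}\qquad\chi(g,m)\,\ell(m)\subseteq\chi(g,m^-)\]
whenever the parent in question exists. Here products are taken elementwise.

\emph{Adding a witness.} Let $ab\in\chi(g,m)$. We extend the grid by a new child $g'$ of $g$, with label $a$, such that $b\in\chi(g',m)$. For $n\in X$, the set
\[J_n:=\{d\mid ad\notin\chi(g,n)\}\]
is an ideal. We need ultrafilters $\chi(g',n)$ which are disjoint from $J_n$ and satisfy the second grid condition. They are chosen in three steps.
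\begin{enumerate}
\item Since $b\notin J_m$, there is an ultrafilter $\chi(g',m)$ which contains $b$ and is disjoint from $J_m$.
\item Proceed from $m$ to the root. Suppose that $\chi(g',n)$ has been chosen, and let $c:=\ell(n)$. Then
\[a\,\chi(g',n)\,c\subseteq\chi(g,n)\,c\subseteq\chi(g,n^-).\]
So the downward directed set $\chi(g',n)\,c$ is disjoint from $J_{n^-}$. Extend it to an ultrafilter $\chi(g',n^-)$ disjoint from $J_{n^-}$.
\item Treat the remaining nodes $n$ by induction on their depth. Let $c:=\ell(n)$. We need an ultrafilter disjoint from $J_n$ and from the ideal $J':=\{d\mid dc\notin\chi(g',n^-)\}$. If there is none, then $d\in J'$ and $\neg d\in J_n$ for some $d$. Thus $\neg(dc)\in\chi(g',n^-)$ and $\neg(a\,\neg d)\in\chi(g,n)$. Hence both $a\,\neg(dc)$ and $\neg(a\,\neg d)\,c$ belong to $\chi(g,n^-)$, contradicting \eqref{eq:peirce}.
\end{enumerate}
Up to renaming and replacing $d$ by $\neg d$, the law \eqref{eq:peirce} is unchanged when all products are reversed. So, symmetrically, we can add a child $m'$ of $m$, with label $b$, such that $a\in\chi(g,m')$.

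\emph{Sufficiency.} Given an ultrafilter $U$, start with the grid consisting of the two roots and $U$. Unions of chains of grids are grids. By transfinite recursion we can add both kinds of witnesses for all memberships $ab\in\chi(g,m)$ of a given grid. Repeating this countably many times gives a grid which contains all its own witnesses. In this grid, put
\begin{gather*}
\rho_U(a):=\{(g,m)\mid a\in\chi(g,m)\},\\
H_a:=\{(g^-,g)\mid\ell(g)=a\},\qquad K_b:=\{(m,m^-)\mid\ell(m)=b\}.
\end{gather*}
Then $\rho_U$ is a Boolean homomorphism into $\mathcal{P}(A\times X)$, and
\[\rho_U(ab)=H_a\circ\rho_U(b)=\rho_U(a)\circ K_b.\]
With $E:=\rho_U(1)$, this gives $\rho_U(a)=H_a\circ E=E\circ K_a$. By Lemma \ref{lem:diamond}, $\rho_U$ is a homomorphism onto a context algebra on $(A,X,E^c)$.

We have $\rho_U(a)\neq\varnothing$ for all $a\in U$. So the maps $\rho_U$ jointly embed $\A$ into a product of context algebras. If $\top a\top=\top$ for all $a\neq\bot$, then each $\rho_U$ is injective, because $\rho_U(\top)\neq\varnothing$. The one-element algebra is the context algebra of the empty context.
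\end{proof}

\section{Conclusions and further directions}
\label{sec:conclusions}

\paragraph{The laws which survive lifting.}
A universal law of binary relations in Tarski's signature holds in all tolerance algebras exactly when it follows from Tarski's axioms. Every other such law depends on the transitivity of indiscernibility. Allegories and Boolean monoids behave in the same way: in each case the lifted calculus is described by a short list of classical axioms.

\paragraph{Finite spaces.}
By Proposition \ref{prop:point} and Theorem \ref{thm:finite}, the tolerance algebras on finite spaces neither contain nor are contained in the class of finite representable relation algebras. We do not know whether it is decidable if a finite relation algebra occurs on a finite tolerance space. Nor do we know whether the space in Corollary \ref{cor:modular} can be chosen finite when the lattice is finite.

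\paragraph{Positive fragments.}
Our theorems do not cover the signature with union, intersection and converse but no complement. In that case the natural colours are prime filters, and the choice of $\gamma$ in Lemma \ref{lem:extend} is no longer evidently possible. We leave open whether Freyd's axioms for distributive allegories are complete for definable relations.

\paragraph{Restricted forms of indiscernibility.}
Each class of tolerance spaces which contains the approximation spaces generates a variety between $\mathsf{RRA}$ and $\mathsf{RA}$. It would be interesting to identify this variety when $E$ has bounded degree, or when $E$ is given by a distance threshold in a Euclidean space.

\appendix
\section{Proofs}
\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:omega}}

Put $\sigma:=d_{ij}+d_{jk}+d_{ik}$. If two of the indices coincide, then $\sigma=0$. In that case $d_{jk}$ and $d_{ik}$ are equal or one of them is $0$, so both claims hold.

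Let the indices be distinct. Then $N_{ijk}$ consists of the vectors whose two coordinates outside $\{i,j,k\}$ are equal. With $\{p,q,r\}=\{1,2,3\}$, the following table covers all ten triples.
\[
\begin{array}{c|c|l}
\{i,j,k\} & \sigma & \text{nonzero values of }\omega(\cdot,\sigma)\text{ on the basis}\\ \hline
\{0,q,r\} & a_p & e_0,\quad e_q+e_r\\
\{0,p,4\} & b_p & e_q+e_r\\
\{1,2,3\} & a_1+a_2+a_3 & e_1+e_2,\quad e_1+e_3,\quad e_2+e_3\\
\{q,r,4\} & a_p+b_q+b_r & e_0+e_p+e_r,\quad e_0+e_p+e_q,\quad e_q+e_r
\end{array}
\]
Every listed value lies in $N_{ijk}$, which proves the first claim.

For the second claim, in the first two rows one of $d_{jk}$ and $d_{ik}$ is $0$. In the third row they are two distinct vectors among $a_1,a_2,a_3$, so $\omega$ takes the value $e_0$. In the last row they are two of $a_p,b_q,b_r$, so $\omega$ takes the value $0$. \qed

\end{document}
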